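# NONPARAMETRIC INSTRUMENTAL QUANTILE REGRESSION BY LINEAR PROGRAMMING: NEARLY MINIMAX RATES FOR ALMOST EVERY HÖLDER DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing rates of convergence for nonparametric instrumental quantile regression assume identification and restrict the nonlinearity of the estimating equation. We show that neither assumption is needed for almost every design. Let the regressor and instrument be bounded scalars, and let the instrument have a bounded density. Let the regression function take values in a known bounded interval and have Hölder smoothness $s\ge1$. The design is the joint density of the data for outcomes in that interval, and it has Hölder smoothness $r>0$. We construct an estimator from $O(\log^2n)$ linear programs. It requires an upper bound on $s$, but no knowledge of $r$ or $s$ and no preliminary estimate. For almost every design, in the sense of prevalence, its $L_2$ error is at most $n^{-s/(2s+2r+2)}\log n$ with probability approaching one. At every design satisfying an interiority condition, no estimator improves this power of $n$. We also find the minimax exponent for almost every such design when there are several endogenous regressors and at most as many instruments.

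JEL Codes: C14, C26, C61

Key words: Instrumental variable, quantile regression, nonlinear inverse problem, prevalence, convex relaxation, adaptive estimation

## 1. Introduction

This paper is about how accurately, and by what computation, one can estimate $g$ in the model

$$Y=g(X)+U,\tag{1.1}$$
$$P(U\le0\mid W)=q.\tag{1.2}$$

Here $X$ may be endogenous, $W$ is an instrument, and $q\in(0,1)$ is known. We observe $n$ independent copies of $(Y,X,W)$.

Horowitz and Lee (2007), henceforth HL, derived a rate of convergence for a Tikhonov estimator of $g$. They assume identification, a lower bound on the singular values of the linearized estimating equation, and a smallness condition on its curvature. They ask whether their rate can be reached without a condition of the last kind. They also leave open the choice of the regularization parameter.

We answer both questions for almost every design, up to a logarithmic factor and with Hölder classes in place of HL's spectral classes. Let $X$ and $W$ lie in $[0,1]$, and let $W$ have a bounded density. Suppose that $g$ takes values in $[0,1]$ and has smoothness $s\in[1,\bar s]$, where $\bar s$ is known. Let $k$, the *design*, be the density of $(Y,X,W)$ on $[0,1]^3$, and suppose that it has smoothness $r>0$. We give one estimator, which depends on neither $r$ nor $s$, such that for almost every $k$

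$$\|\hat g-g\|\le n^{-s/(2s+2r+2)}\log n\tag{1.3}$$

with probability approaching one. It is computed by linear programming from a fixed starting value. Under an interiority condition, the power of $n$ cannot be improved at any design, even if the design is known. "Almost every" refers to prevalence, the infinite-dimensional counterpart of "Lebesgue almost every" (Hunt, Sauer, and Yorke 1992).

Chernozhukov and Hansen (2005) and Chernozhukov, Imbens, and Newey (2007) study identification in (1.1)-(1.2). Chen and Pouzo (2012) and Gagliardini and Scaillet (2012) obtain rates for penalized minimum distance estimators, assuming identification and conditions under which the linearization controls the criterion locally. Dunker, Florens, Hohage, Johannes, and Mammen (2014) and Dunker (2018) analyze Newton methods under a tangential cone condition or a strong source condition. Chen, Chernozhukov, Lee, and Newey (2014) explain why an injective derivative need not give even local identification in nonlinear ill-posed problems. Feng, Jiang, Jiao, Kang, and Liu (2026) bound the residual of the estimating equation for a neural network estimator. The sample criterion is not convex, so computation is a research topic even when $g$ is linear (Chen and Lee 2018; Kaido and Wüthrich 2021).

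Genericity has been used before to support identification assumptions. Andrews (2017) does this for completeness, and Chen et al. (2014) for the rank condition. Loh (2019) linearizes the quantile problem by adding a dimension, and shows that identification is topologically generic in a related model. These results do not measure the strength of identification, so they give no rate.

The obstacle to (1.3) is the following. Model (1.1)-(1.2) determines the function $\mathcal Tg$, where

$$(\mathcal T\varphi)(w)=\int_0^1\!\int_0^{\varphi(x)}k(y,x,w)\,dy\,dx.\tag{1.4}$$

A perturbation of $g$ at frequency $K$ can have size $K^{-s}$. Its first-order effect on $\mathcal Tg$ is typically at most of order $K^{-s-r-1/2}$, while its second-order effect can be of order $K^{-2s}$. When $s<r+1/2$, the Taylor remainder is therefore the larger term. The methods that give optimal rates for mean regression (Hall and Horowitz 2005; Chen and Reiss 2011) do not carry over.

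We make no Taylor expansion of $\mathcal T$. The operator is exactly linear in the indicator of the region below the graph of $\varphi$, and the squared $L_2$ distance from $\varphi$ to a given function is affine in that indicator. Allowing the indicator to take values in $[0,1]$ turns a neighborhood of a function into a convex set. We show that the image of this set under any smooth design has a small covering number at high instrument frequencies. The image is then too small to cancel the effect of a random perturbation of the design. This yields a global inequality by which each step of the estimator halves a bound on its error.

Several ingredients are borrowed. Relaxing the indicator of a subgraph is a standard device in variational imaging (Pock, Cremers, Bischof, and Chambolle 2010). Seeking the simplest function that meets multiscale constraints follows Davies and Kovac (2001). Hunt and Kaloshin (1999) compare covering numbers with small-ball probabilities to prove prevalence, and Spielman and Teng (2004) analyze algorithms at randomly perturbed inputs. Our lower bound uses the pigeonhole argument of Mandache (2001); see also Koch, Rüland, and Salo (2021).

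Section 2 defines the estimator. Section 3 states its properties and the lower bound. Section 4 treats vector $X$ and $W$. Section 5 concludes, and Section 6 contains the proofs.

## 2. The Estimator

Let $X,W\in[0,1]$. Suppose that $g$ takes values in a known bounded interval, rescaled to be $[0,1]$. The outcome $Y$ need not be bounded. We write $\|\cdot\|$ for the $L_2$ norm, and $|\cdot|$ for the Euclidean norm of a vector or the volume of a set.

A *relaxed function* is a measurable map $\theta:[0,1]^2\to[0,1]$. We set $\theta(y,x)=0$ for $y\notin[0,1]$. An ordinary function $\varphi:[0,1]\to[0,1]$ is represented by $1_\varphi(y,x)=1\{0\le y\le\varphi(x)\}$. For an interval $B$, define

$$\mu_B(\theta)=\frac1n\sum_{i=1}^n1(W_i\in B)\,[1(Y_i<0)+\theta(Y_i,X_i)-q].\tag{2.1}$$

By (1.2), $E\mu_B(1_g)=0$.

For $\psi:[0,1]\to[0,1]$, define

$$\bar\theta(x)=\int_0^1\theta(y,x)\,dy,\qquad D^2(\theta,\psi)=2\iint|y-\psi(x)|\,|\theta-1_\psi|\,dy\,dx.\tag{2.2}$$

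The factors $y-\psi(x)$ and $\theta-1_\psi$ never have opposite signs. Hence

$$D^2(\theta,\psi)=2\iint[y-\psi(x)]\,\theta\,dy\,dx+\|\psi\|^2=D^2(\theta,\bar\theta)+\|\bar\theta-\psi\|^2.\tag{2.3}$$

Thus $D^2$ is affine in $\theta$, and

$$D(1_\varphi,\psi)=\|\varphi-\psi\|,\qquad\|\bar\theta-\psi\|\le D(\theta,\psi)\le D(\theta,\varphi)+\|\varphi-\psi\|.\tag{2.4}$$

Let $H$ be the smallest power of 2 with $H\ge n^{1/2}$, and let $\Gamma=\lceil\log\log n\rceil$. Divide the unit square into cells of side $1/H$. Consider relaxed functions that are constant on cells, with value $\theta_{i,l}$ on the cell with $y$-index $i$ and $x$-index $l$. Let $\Theta_n$ be the set of those that satisfy

$$\theta_{i+1,l}\le\theta_{i,l},\qquad\theta_{i+\Gamma,l\pm1}\le\theta_{i,l}\tag{2.5}$$

whenever the indices are in range, and

$$|\mu_B(\theta)|\le(|B|/n)^{1/2}\log n\tag{2.6}$$

for every dyadic interval $B$ with $|B|\ge1/H$. Condition (2.5) makes $\theta$ a mixture of subgraphs of functions with slope at most about $\Gamma$.

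Fix an integer $\bar s\ge1$. For $N$ a power of 2, let $\mathcal S_N$ be the space of functions that are polynomials of degree less than $\bar s$ on each dyadic interval of length $1/N$.

Set $\hat g_0\equiv1/2$ and $\varepsilon_t=2^{-t}$. For $t=1,\dots,\log_2H$, find the smallest $N\in\{1,2,4,\dots,H\}$ for which some $\theta\in\Theta_n$ and $\pi\in\mathcal S_N$ satisfy

$$D(\theta,\hat g_{t-1})\le2\varepsilon_t,\qquad|\bar\theta(x)-\pi(x)|\le\varepsilon_t/16\ \text{ at every grid midpoint }x.\tag{2.7}$$

Put $\hat g_t=\bar\theta$ for any such $\theta$. If no $N$ qualifies, put $\hat g_t=\hat g_{t-1}$. The estimator $\hat g$ is the last iterate.

By (2.3), all the constraints are linear in $\theta$ and the coefficients of $\pi$. Computing $\hat g$ therefore takes $O(\log^2n)$ linear feasibility problems, each with $O(n)$ variables and constraints.

## 3. Theoretical Properties

### 3.1 Global Stability

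Let $\underline s=\lceil s\rceil-1$. Let $\mathcal G$ be the set of functions $\varphi:[0,1]\to[0,1]$ whose derivatives of orders $1,\dots,\underline s$ are bounded by $C_g$ and whose derivative of order $\underline s$ is Hölder continuous with exponent $s-\underline s$ and constant $C_g$.

For $r>0$, let $\Lambda^r$ be the Banach space of continuous functions on the unit cube with finite norm

$$\|k\|_r=\sup|k|+\sup_Q\ \ell(Q)^{-r}\inf_\pi\sup_Q|k-\pi|.$$

Here $Q$ ranges over subcubes with sides parallel to the axes, $\ell(Q)$ is the side length, and $\pi$ ranges over polynomials of degree at most $r$. This is the Hölder-Zygmund space. It is the usual Hölder space when $r$ is not an integer.

**Assumption 1:** Model (1.1)-(1.2) holds with $g\in\mathcal G$, where $1\le s\le\bar s$.

**Assumption 2:** The restriction of the distribution $P$ of $(Y,X,W)$ to the unit cube has density $k\in\Lambda^r$. The density of $W$ is bounded by $C_W$.

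Let $\mathcal P(k)$ be the set of pairs $(P,g)$ that satisfy these assumptions with a given $k$. Identification is not assumed.

A statement holds for *almost every* $k\in\Lambda^r$ if it holds on a Borel set $\mathcal K$ with the following property. There is a compactly supported random element $\xi$ of $\Lambda^r$ such that, for every $k_0\in\Lambda^r$, $k_0+\xi\in\mathcal K$ with probability one. Such sets are dense and are preserved by countable intersections. In finite dimensions they are the Borel sets of full Lebesgue measure (Hunt, Sauer, and Yorke 1992).

This notion is meaningful here because the model does not confine $k$ to a thin set. Suppose $(P_0,g_0)\in\mathcal P(k_0)$, and $P_0$ has a density $f_0$ that is bounded away from zero on $[-1,2]\times[0,1]^2$. Let $\zeta$ be an infinitely differentiable probability density with compact support in $(0,1)$. Given $k\in\Lambda^r$ and $\varphi\in\mathcal G$, put $u(w)=\iint(k_01_{g_0}-k1_\varphi)\,dy\,dx$. Define $f=k$ for $y\in[0,1]$, and otherwise

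$$f=f_0+\zeta(y+1)u(w)-\zeta(y-1)\Big[u(w)+\iint(k-k_0)\,dy\,dx\Big].\tag{3.1}$$

If $(k,\varphi)$ is uniformly close to $(k_0,g_0)$, then $f$ is a density. It has the same $W$-marginal as $f_0$ and satisfies (1.1)-(1.2) with $g=\varphi$. So every design near $k_0$ is compatible with every $\varphi\in\mathcal G$ near $g_0$.

For $j\ge3$, let $K=2^j$ and $\sigma=K^{-r-1/2}$. Let $N$ be the largest power of 2 with $N\le K/\log j$. For a function $\chi(y,x)$, let $A\chi\in\mathbb R^K$ have entries

$$K^{1/2}\int_B\iint k\chi\,dy\,dx\,dw,$$

where $B$ ranges over the dyadic intervals of length $1/K$. Let dist denote $L_2$ distance.

**Theorem 1:** Let $r>0$ and $1\le s\le\bar s$. For almost every $k\in\Lambda^r$:

(a) For all sufficiently large $j$, every $g\in\mathcal G$ and every relaxed function $\theta$ satisfy

$$\|\bar\theta-g\|\le\frac1{24}\Big[\frac{|A(\theta-1_g)|}{\sigma}+D(\theta,g)+N^{-s}\Big]+2\operatorname{dist}(\bar\theta-g,\mathcal S_N).\tag{3.2}$$

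(b) There is $C<\infty$ such that for all $\varphi,\psi\in\mathcal G$, with $\Delta=\|\mathcal T\varphi-\mathcal T\psi\|$,

$$\|\varphi-\psi\|\le C\Delta^{s/(s+r+1/2)}\log(2+1/\Delta).$$

The right side is read as zero when $\Delta=0$.

The exponent in (b) is that of a linear problem with singular values of order $i^{-r-1/2}$. It applies on all of $\mathcal G$, however large $r$ is relative to $s$. Part (a) extends the bound to relaxed functions, which is what makes linear programming possible.

### 3.2 Rate of Convergence

Define $\gamma=s/(2s+2r+2)$.

**Theorem 2:** Let $r>0$ and $1\le s\le\bar s$. For almost every $k\in\Lambda^r$, the estimator of Section 2 satisfies

$$\lim_{n\to\infty}\ \sup_{(P,g)\in\mathcal P(k)}P\big(\|\hat g-g\|>n^{-\gamma}\log n\big)=0.\tag{3.3}$$

The estimator does not use $r$, $s$, $C_g$, $C_W$, or $k$. The lower bound needs an interiority condition.

**Assumption 3:** $\mathcal P(k)$ contains a pair $(P_0,g_0)$ such that $P_0$ has a density bounded away from zero on $[-1,2]\times[0,1]^2$, $0<g_0<1$, and $g_0$ satisfies the bounds defining $\mathcal G$ with a constant smaller than $C_g$.

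By (3.1), the designs that satisfy Assumption 3 form an open subset of $\Lambda^r$.

**Theorem 3:** Let $r>0$ and $1\le s\le\bar s$. For every $k\in\Lambda^r$ that satisfies Assumption 3, there is $c>0$ such that

$$\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup_{(P,g)\in\mathcal P(k)}P\big(\|\tilde g-g\|>cn^{-\gamma}\big)\ge\frac12.\tag{3.4}$$

The infimum is over all estimators, including those that use $k$.

To compare these results with HL, let $T_g$ be the linearized operator, with kernel $k(g(x),x,w)$, and let $\lambda_i$ be the eigenvalues of $T_g^*T_g$. Approximating the kernel by piecewise polynomials in $w$ gives $\sum_{l>i}\lambda_l=O(i^{-2r})$. Hence $\lambda_i=O(i^{-2r-1})$ for every design. HL's rate for the squared error is $n^{-(2\beta-1)/(2\beta+\alpha)}$, where $\lambda_i\ge ci^{-\alpha}$ and the Fourier coefficients of $g$ are $O(i^{-\beta})$. This equals $n^{-2\gamma}$ at $\beta=s+1/2$ and $\alpha=2r+1$, the smallest $\alpha$ that an $r$-smooth density allows.

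At these values, HL's requirement $\alpha<2\beta-1$ becomes $s>r+1/2$. Theorem 2 needs neither this inequality nor their bound on curvature. The comparison is between rate formulas and not between nested classes. Indeed, assumption 5(b) of HL's working paper asks for $2r+1\ge2\beta+\alpha$, which cannot hold together with $\alpha\ge2r+1$.

An investigator cannot know that a given design is typical. The next result gives a confidence set whose validity does not depend on this. As in Chernozhukov, Hansen, and Jansson (2009), it uses the fact that the signs of the errors have a known distribution given the instruments. Let $n_B$ be the number of $W_i$ in $B$, and define

$$\mathcal C_n=\big\{\varphi\in\mathcal G:\ n|\mu_B(1_\varphi)|\le(n_B\log n)^{1/2}\text{ for all dyadic }B\text{ with }|B|\ge1/H\big\}.$$

**Theorem 4:** Under Assumption 1 alone, $P(g\in\mathcal C_n)\ge1-8n^{-3/2}$. For each $r>0$ and almost every $k\in\Lambda^r$, the $L_2$ diameter of $\mathcal C_n$ is at most $n^{-\gamma}\log n$ with probability approaching one, uniformly over $\mathcal P(k)$.

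Unlike $\hat g$, this set uses $s$ and $C_g$. We make no claim about the cost of computing its diameter.

## 4. Multivariate Model

Now let $X\in[0,1]^d$ and $W\in[0,1]^p$, where $1\le p\le d$. The earlier definitions and assumptions carry over with cubes in place of intervals. The elements of $\mathcal S_N$ have degree less than $\bar s$ in each coordinate. Define

$$\gamma=\frac{s}{2s+2d+2rd/p}.\tag{4.1}$$

We replace the slope constraints (2.5) with smoothing. For $j\ge3$, put $K=2^j$ and $M=K^p$. Let $L$ be the smallest power of 2 with $L^{r+1}\ge jM^{s/d+r/p+1/2}$. Let $\Pi$ be the orthogonal projection onto the functions of $(y,x)$ that, on each dyadic cube of side $1/L$, are polynomials of degree at most $\max(r,\bar s)$ in each coordinate.

Let $j=j_n$ be the largest integer with

$$M^{s/d+r/p+1}\le n^{1/2}/\log n.\tag{4.2}$$

Let $\Theta_n$ consist of the relaxed functions that are constant on cells of side $1/H$ and satisfy

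$$|\mu_B(\Pi\theta)|\le(|B|/n)^{1/2}\log n\tag{4.3}$$

for every dyadic cube $B$ of side $1/K$. Define $\hat g$ by the iteration (2.7). It again requires $O(\log^2n)$ linear programs, whose size is polynomial in $n$ for fixed $d$. This version uses $r$ and $s$.

**Theorem 5:** Let $r>0$, $1\le s\le\bar s$, and $1\le p\le d$, and let $\gamma$ be given by (4.1).

(a) The lower bound (3.4) holds for every $k\in\Lambda^r$ that satisfies Assumption 3.

(b) The estimator of this section satisfies (3.3) for almost every $k\in\Lambda^r$, provided that

$$(d+1)(s/d+r/p+1/2)<(r+1)(1+2s/d).\tag{4.4}$$

(c) Suppose $k$ is known, and replace $\mu_B(\Pi\theta)$ in (4.3) by $\mu_B(0)+\int_B\iint k\theta\,dy\,dx\,dw$. Then (3.3) holds for almost every $k\in\Lambda^r$ without (4.4).

By (a) and (c), $\gamma$ is the minimax exponent over $\mathcal P(k)$ for almost every design that satisfies Assumption 3. It is positive even when $p<d$. When $p=d$, condition (4.4) reduces to $r(2s-1)>(d-1)(s+d/2)$. It then holds for all large $r$, which is the range in which linearization fails.

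## 5. Conclusions

Under Assumptions 1 and 2, and for almost every design, the nonlinearity of the scalar quantile model needs no restriction. A short sequence of linear programs adapts to the unknown smoothness of both the design and the regression function. Under Assumption 3, its error is within a logarithmic factor of the minimax rate.

The upper bounds do not cover any particular design named in advance, and the sample size at which they take effect depends on the design. Exceptional designs exist. For example, Theorem 3 rules out every polynomial rate over $\mathcal P(k)$ when $k$ is infinitely differentiable and satisfies Assumption 3. We have not treated continuous exogenous covariates, adaptation when $d>1$, or finite-sample performance.

## 6. Mathematical Appendix: Proofs of Theorems

We work in the general dimensions of Section 4. For $j\ge3$, put

$$K=2^j,\qquad M=K^p,\qquad\sigma=K^{-r}M^{-1/2},\qquad\kappa_j=(\log j)^{-1/4}.$$

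Let $N$ be the largest power of 2 with $N^d\le M/\log j$. Then $N\le K$, because $p\le d$. The dyadic cubes $B\subset[0,1]^p$ of side $1/K$ are called *bins*. Let $b(w)\in\mathbb R^M$ have entries $M^{1/2}1(w\in B)$, and define

$$A\chi=\iiint b(w)\,k(y,x,w)\,(\Pi\chi)(y,x)\,dy\,dx\,dw.$$

In the proof of Theorem 5(b), $\Pi$ is the projection of Section 4. In all other proofs it is the identity. The lemmas of Sections 6.1 and 6.2 apply to both choices.

In both cases, $\Pi$ is self-adjoint and is bounded in the supremum norm, uniformly in $j$ and also for vector-valued functions. The definition of $L$ gives $L\ge M^{1/d}\ge N$. Constants $c$ and $C$ may depend on the design and on fixed parameters, but not on $j$, $n$, $\theta$, or $(P,g)$.

### 6.1 Proof of Theorem 1

**Lemma 6.1:** Let $\Xi$ be a $J\times m$ matrix with $1\le m\le J/4$ and independent entries uniform on $[-1,1]$. There is an absolute constant $c_0>0$ such that, for each fixed $z\in\mathbb R^J$, with probability at least $1-2e^{-5J}$,

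$$|z+\Xi v|\ge c_0J^{1/2}|v|\quad\text{for all }v\in\mathbb R^m.$$

**Proof:** For an absolute constant $C_1$, the operator norm of $\Xi$ is at most $C_1J^{1/2}$ with probability at least $1-e^{-5J}$ (Vershynin 2018, Theorem 4.4.5).

Hyperplane sections of a unit cube have volume at most $\sqrt2$ (Ball 1986). So for a unit vector $v$, the coordinates of $\Xi v$ are independent with densities at most 1.

Take a line through $0$ that contains $z$, and let $0<t<1$. Consider the cylinder around this line, centered at $0$, with length $2C_1J^{1/2}$ and radius $(C_1+1)tJ^{1/2}$. Its volume is at most $2C_1J^{1/2}(C_2t)^{J-1}$. The unit sphere of $\mathbb R^m$ has a $t$-net with at most $(3/t)^{J/4}$ points. Since $J\ge4$, the probability that $\Xi$ maps some point of the net into the cylinder is at most $(C_3t^{1/2})^J$. Choose $t$ to make this at most $e^{-5J}$.

Outside the two exceptional events, $\Xi v$ is at distance at least $tJ^{1/2}$ from the line for every unit vector $v$. The claim follows by homogeneity. Q.E.D.

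**Lemma 6.2:** Let $u(y,x)\in\mathbb R^J$ be measurable with $|u|\le\bar u$. For every measurable $\psi$ with values in $[0,1]$ and every $\varepsilon>0$, the set

$$\Big\{\iint\theta u\,dy\,dx:\ D(\theta,\psi)\le\varepsilon\Big\}$$

can be covered by $e^J$ balls of radius $C\bar u\varepsilon J^{-1/2}$, where $C$ is absolute.

**Proof:** Let $V$ be standard normal in $\mathbb R^J$, and put $G=V'u$ and $\chi=\theta-1_\psi$. Because $|\chi|\le1$, for every $\lambda>0$,

$$\iint\chi G\le\lambda\iint|y-\psi|\,|\chi|+\iint(|G|-\lambda|y-\psi|)_+.$$

The first term is at most $\lambda\varepsilon^2/2$. The second does not depend on $\theta$. At each point, $G$ is centered normal with variance at most $\bar u^2$. So the expectation of the second term is at most

$$E\int_{\mathbb R}(\bar u|V_1|-\lambda|t|)_+\,dt=\bar u^2/\lambda.$$

With $\lambda=\bar u/\varepsilon$, we obtain $E\sup_\theta\iint\chi G\le2\bar u\varepsilon$.

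Sudakov's inequality states that the logarithm of the $\eta$-covering number of a set $T\subset\mathbb R^J$ is at most $C\eta^{-2}(E\sup_{t\in T}V't)^2$ (Vershynin 2018, Section 7.4). The lemma follows. Q.E.D.

**Lemma 6.3:** For either choice of $\Pi$ and almost every $k\in\Lambda^r$, the following is true for all sufficiently large $j$: inequality (3.2) holds for every $g\in\mathcal G$ and every relaxed function $\theta$.

**Proof:** For fixed $j$, the designs for which (3.2) holds for all $g$ and $\theta$ form a closed set. So the set of designs in the lemma is Borel.

*Step 1: Contrasts in $w$.* Let $R=\lfloor r\rfloor+1$. Along the first coordinate of $w$, form $J$ disjoint groups of $R+1$ consecutive bins $B_{i0},\dots,B_{iR}$. For large $j$ we can take $M/(2R+2)\le J\le M$. Define

$$\omega_i(w)=c_RM^{1/2}\sum_{\nu=0}^R(-1)^\nu\binom R\nu1(w\in B_{i\nu}),$$

where $c_R>0$ makes $\|\omega_i\|=1$. These functions are orthonormal. They are $R$th differences, so they annihilate polynomials of degree less than $R$.

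Let $u_k(y,x)\in\mathbb R^J$ have entries $\int k\omega_i\,dw$. Local polynomial approximation bounds each entry by $C\|k\|_rK^{-r}M^{-1/2}$. Together with Bessel's inequality, this gives

$$|u_k|\le C\|k\|_rK^{-r},\qquad|A\chi|\ge\Big|\iint\chi\,\Pi u_k\Big|.\tag{6.1}$$

*Step 2: Test functions in $x$.* Choose an infinitely differentiable $\phi$ with compact support in $(0,1)^d$ such that $0\le\phi\le1$ and $\|(1-\phi)\pi\|\le\|\pi\|/2$ for all $\pi\in\mathcal S_1$. Take the orthonormal basis of $\mathcal S_N$ made of tensor Legendre polynomials on each cube of side $1/N$. Multiply each basis function by the copy of $\phi$ rescaled to its cube, and call the results $e_1,\dots,e_m$. Here $m=\bar s^dN^d\le J/4$ for large $j$.

For $\chi=\theta-1_g$, put

$$h=\bar\theta-g,\qquad h'=\int\Pi\chi\,dy,\qquad v=(\langle h',e_l\rangle)_{l\le m}.$$

Either $h'=h$, or $h'$ is the orthogonal projection of $h$ onto a space containing $\mathcal S_N$. So $\|h'\|\le\|h\|$, and $h$ and $h'$ have the same projection onto $\mathcal S_N$. By the choice of $\phi$, the coefficient vector of this projection is within $\|h\|/2$ of $v$. Therefore

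$$\|h\|\le2|v|+2\operatorname{dist}(h,\mathcal S_N).\tag{6.2}$$

*Step 3: The random perturbation.* Let $\beta_i(w)$ be the function $\prod_\nu\zeta(w_\nu)$ with its argument rescaled to the bin $B_{i0}$. Then $\int\beta_i\omega_{i'}=c_RM^{-1/2}1(i=i')$. Let $\Xi^{(j)}$ be independent $J\times m$ matrices as in Lemma 6.1. For a large $j_0$, define

$$\xi=\sum_{j\ge j_0}\xi_j,\qquad\xi_j(y,x,w)=\kappa_jK^{-r}N^{-d/2}\sum_{i,l}\Xi^{(j)}_{il}\beta_i(w)e_l(x).$$

At each point, only boundedly many terms of $\xi_j$ are nonzero. Since $N\le K$, the derivatives of $\xi_j$ of order $\nu\le R$ are bounded by $C\kappa_jK^{\nu-r}$. So on a cube of side $\ell$, $\xi_j$ is within $C\kappa_jK^{-r}\min\{1,(K\ell)^R\}$ of a polynomial of degree less than $R$.

Summing two geometric series shows that, for any set $I$ of indices and all values of the matrices,

$$\Big\|\sum_{j\in I}\xi_j\Big\|_r\le C\max_{j\in I}\kappa_j.\tag{6.3}$$

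Since $\kappa_j\to0$, the series for $\xi$ converges in $\Lambda^r$ uniformly in the matrix entries. Thus $\xi$ is a continuous function on a product of compact intervals, and its distribution has compact support.

*Step 4: One level.* Fix $k_0\in\Lambda^r$ and a large $j$. Condition on all the matrices except $\Xi=\Xi^{(j)}$. Write $k_0+\xi=k'+\xi_j$. The function $k'$ is now fixed, and (6.3) bounds $\|k'\|_r$ by a nonrandom constant. For the design $k_0+\xi$, (6.1) gives

$$|A\chi|\ge\Big|\iint\chi\,\Pi u_{k'}+\tau\,\Xi v\Big|,\qquad\tau=c_R\kappa_jN^{-d/2}\sigma.\tag{6.4}$$

Because $J/N^d\ge c\log j$, we have $\tau J^{1/2}\ge c\sigma/\kappa_j$.

The logarithm of the $\varepsilon$-covering number of $\mathcal G$ in the supremum norm is at most $C\varepsilon^{-d/s}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). So $\mathcal G$ contains an $\eta_0$-net with at most $e^J$ elements, where $\eta_0=CM^{-s/d}$. Consider the radii $\eta=2^i\eta_0$, $i\ge0$, up to the first that exceeds 2. There are at most $e^J$ of them.

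For each $\psi$ in the net and each radius $\eta$, apply Lemma 6.2 with $u=\Pi u_{k'}$. By (6.1), the covering balls have radius at most $C\sigma\eta$. Collect all differences of two centers from the same cover. This gives a set $\mathcal Z$ of at most $e^{4J}$ vectors, which does not depend on $\Xi$. By Lemma 6.1, with probability at least $1-2e^{-J}$,

$$|z+\tau\Xi v|\ge c(\sigma/\kappa_j)|v|\quad\text{for all }z\in\mathcal Z\text{ and all }v.\tag{6.5}$$

Suppose (6.5) holds, and take any $g\in\mathcal G$ and any $\theta$. Let $\psi$ be a point of the net within $\eta_0$ of $g$. Since $D\le1$, some radius satisfies

$$D(\theta,g)+\eta_0\le\eta\le2[D(\theta,g)+\eta_0].$$

By (2.4), $D(\theta,\psi)\le\eta$ and $D(1_g,\psi)\le\eta$. So $\iint\chi\,\Pi u_{k'}$ is within $C\sigma\eta$ of a point of $\mathcal Z$. Now (6.4) and (6.5) give

$$|v|\le C\kappa_j\big[|A\chi|/\sigma+D(\theta,g)+N^{-s}\big].$$

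For large $j$, $2C\kappa_j\le1/24$, and (6.2) yields (3.2).

Thus (3.2) fails at level $j$ with probability at most $2e^{-J}$. These probabilities are summable, so the Borel-Cantelli lemma completes the proof. Q.E.D.

**Proof of Theorem 1:** Part (a) is Lemma 6.3 with $d=p=1$ and $\Pi$ the identity.

For (b), apply (3.2) with $\theta=1_\varphi$ and $g=\psi$. Bessel's inequality gives $|A(1_\varphi-1_\psi)|\le\Delta$, and Taylor's theorem gives $\operatorname{dist}(\varphi-\psi,\mathcal S_N)\le CN^{-s}$. By (2.4), for all large $j$,

$$\|\varphi-\psi\|\le K^{r+1/2}\Delta+C(\log j)^sK^{-s}.$$

If $\Delta=0$, let $j\to\infty$. If $\Delta$ is small and positive, take $K$ of order $\Delta^{-1/(s+r+1/2)}$. For other $\Delta$, use $\|\varphi-\psi\|\le1$. Q.E.D.

### 6.2 Proofs of Theorems 2 and 4

From now on $j=j_n$, as in (4.2). In the scalar case this choice is made only in the proof. Put $\nu_n=(M/n)^{1/2}\log n$. Then

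$$\nu_n\asymp\sigma M^{-s/d},\qquad M^{-s/d}\asymp n^{-\gamma}(\log n)^{2\gamma},\qquad N^{s+1}\le H.\tag{6.6}$$

Since $2\gamma<1$ and $N^{-s}\le C(\log j)^{s/d}M^{-s/d}$,

$$\Gamma M^{-s/d}+N^{-s}=o(n^{-\gamma}\log n).\tag{6.7}$$

Let $\theta^*$ be obtained by averaging $1_g$ over the cells of side $1/H$. Because $g$ is Lipschitz, $\theta^*=1_g$ except where $|y-g(x)|\le C/H$. Therefore

$$D(\theta^*,g)+\iint|\theta^*-1_g|+\sup|\bar\theta^*-g|\le C/H.\tag{6.8}$$

**Lemma 6.4:** Let $n$ be large and let (3.2) hold at level $j_n$. Suppose that $\theta^*\in\Theta_n$ and that, for some $\delta\ge0$,

$$|A(\theta-1_g)|\le\sigma[D(\theta,g)+\delta]\quad\text{for all }\theta\in\Theta_n.\tag{6.9}$$

Then $\|\hat g-g\|\le C(\delta+N^{-s})$.

**Proof:** Put $\bar\delta=\delta+N^{-s}$, and let $C_*\ge1$ be a large constant. We show by induction that $\|\hat g_t-g\|\le\varepsilon_t/2$ for $t=0$ and for every $t$ with $\varepsilon_t\ge C_*\bar\delta$. By (6.6), every such $t$ is at most $\log_2H$. The case $t=0$ is immediate.

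Suppose $\|\hat g_{t-1}-g\|\le\varepsilon_t$. Let $\pi_g\in\mathcal S_N$ be a piecewise Taylor polynomial with $\sup|g-\pi_g|\le CN^{-s}$. By (2.4) and (6.8), the pair $(\theta^*,\pi_g)$ satisfies (2.7) if $C_*$ is large. The polynomial spaces are nested, so the pair $(\theta,\pi)$ selected at step $t$ has $\pi\in\mathcal S_N$. Also $D(\theta,g)\le3\varepsilon_t$, by (2.4).

The function $\pi$ is bounded by 2 at the grid midpoints. On each cube of side $1/N$, Markov's inequality for polynomials gives $|\nabla\pi|\le CN\sup|\pi|$. Since $N/H\le N^{-s}\to0$, it follows that $\sup|\pi|\le C$ and that $\pi$ varies by at most $CN^{-s}$ over a grid cell. Hence

$$\operatorname{dist}(\bar\theta-g,\mathcal S_N)\le\varepsilon_t/16+CN^{-s}.$$

Now (3.2) and (6.9) give

$$\|\hat g_t-g\|\le\frac{6\varepsilon_t}{24}+\frac{\varepsilon_t}8+C\bar\delta\le\frac{\varepsilon_t}2,$$

again if $C_*$ is large. This completes the induction.

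Let $t_*$ be the last index covered by the induction. Then $\varepsilon_{t_*}\le2C_*\bar\delta$. At every later step, (2.4) and (2.7) give $\|\hat g_t-\hat g_{t-1}\|\le2\varepsilon_t$. So $\|\hat g-g\|\le3\varepsilon_{t_*}$. Q.E.D.

**Proof of Theorem 2:** Take $k$ as in Theorem 1. We verify the hypotheses of Lemma 6.4. All bounds are uniform over $\mathcal P(k)$.

*Feasibility of $\theta^*$.* Once $\Gamma\ge C_g$, we have $1_g(y+\Gamma/H,x\pm1/H)\le1_g(y,x)$ on the unit square. Also, $1_g$ is nonincreasing in $y$ there. So $\theta^*$ satisfies (2.5). By (1.2),

$$E\mu_B(\theta)=\int_B\iint k(\theta-1_g)\,dy\,dx\,dw.\tag{6.10}$$

Thus (6.8) gives $|E\mu_B(\theta^*)|\le C|B|/H$. The summands in (2.1) are bounded and have variance at most $C|B|$, and $n|B|\ge n^{1/2}/2$. By Bernstein's inequality,

$$P\Big(|\mu_B(\theta^*)-E\mu_B(\theta^*)|>\tfrac12(|B|/n)^{1/2}\log n\Big)\le2e^{-c\log^2n}.\tag{6.11}$$

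There are fewer than $2H$ intervals $B$, so $P(\theta^*\in\Theta_n)\to1$.

*Condition (6.9).* Call $\varphi$ a *staircase* if it is constant on the grid intervals, takes values in $\{0,1/H,\dots,1\}$, and has jumps of at most $\Gamma/H$. By (2.5), each level set $\{\theta>t\}$ of a $\theta\in\Theta_n$ is the subgraph of a staircase, up to cell boundaries. Since $\theta=\int_0^11\{\theta>t\}\,dt$, it is a convex combination of such indicators.

There are at most $e^{C\Gamma H}$ staircases. Each is within $\Gamma/H$ of a function with Lipschitz constant $\Gamma$. So for $\varepsilon\le1$, the logarithm of their $\varepsilon$-covering number in the supremum norm is at most $C\Gamma^2\min(\varepsilon^{-1},H)$.

Fix a bin $B$, and consider the summands in (2.1) as $\theta$ ranges over staircase indicators. They have an envelope $F$ with $\|F\|_{L_2(P)}\le C|B|^{1/2}$. Since $k$ is bounded, their $L_2(P)$ bracketing numbers satisfy

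$$\log N_{[\,]}(\eta|B|^{1/2})\le C\Gamma^2\min(\eta^{-2},H),\qquad0<\eta\le C.$$

The root mean square of the supremum of an empirical process is at most a constant times $\int_0^{\|F\|}(1+\log N_{[\,]}(t))^{1/2}dt$ (van der Vaart and Wellner 1996, Theorems 2.14.2 and 2.14.5). Let $Z_B$ be the maximum of $|\mu_B(1_\varphi)-E\mu_B(1_\varphi)|$ over staircases. Then

$$EZ_B^2\le C\Gamma^2|B|\,n^{-1}\log^2n,\qquad Z\equiv\Big(K\sum_BZ_B^2\Big)^{1/2}=O_p(\Gamma\nu_n).$$

By (2.6) and (6.10), $|A(\theta-1_g)|\le\nu_n+Z$ on $\Theta_n$. So (6.9) holds with $\delta=O_p(\Gamma K^{-s})$. Lemma 6.4 and (6.7) give (3.3). Q.E.D.

**Proof of Theorem 4:** Given the $W_i$, the variables $1\{Y_i\le g(X_i)\}$ are independent Bernoulli with mean $q$. By Hoeffding's inequality, $g$ violates a given constraint with probability at most $2n^{-2}$. There are at most $4n^{1/2}$ constraints. This proves coverage.

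For large $n$, each $\varphi\in\mathcal G$ lies between two staircases that differ by at most $C/H$. To obtain them, round its minimum down and its maximum up on each grid interval. Hence

$$|\mu_B(1_\varphi)-E\mu_B(1_\varphi)|\le Z_B+C|B|/H.$$

The counts $n_B$ sum to $n$ over the bins. So $|A(1_\varphi-1_g)|\le\nu_n+Z+C/H$ for all $\varphi\in\mathcal C_n$. Inequality (3.2) with $\theta=1_\varphi$ now gives

$$\sup_{\varphi\in\mathcal C_n}\|\varphi-g\|=O_p(\Gamma K^{-s}+N^{-s}).$$

Apply (6.7). Q.E.D.

### 6.3 Proofs of Theorems 3 and 5(a)

In this proof only, put $N=\lceil n^{\gamma/s}\rceil$, $m=N^d$, and $a=r/p+1/2$. Divide $[0,1]^d$ into $m$ cubes of side $1/N$. On the $l$th cube, let $\phi_l$ be $c_1N^{-s}\prod_\nu\zeta(x_\nu)$ with its argument rescaled to that cube. For $t\in\{0,1\}^m$, define $g_t=g_0+\sum_lt_l\phi_l$.

If $c_1>0$ is small, then $g_t\in\mathcal G$. Formula (3.1), with the design unchanged, gives a distribution $P_t$ such that $(P_t,g_t)\in\mathcal P(k)$. The constants below do not depend on $c_1$.

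The bumps have disjoint supports, so

$$\mathcal Tg_t-\mathcal Tg_0=Vt\equiv\sum_lt_lv_l,\qquad v_l(w)=\int\!\int_{g_0(x)}^{g_0(x)+\phi_l(x)}k\,dy\,dx.$$

The densities are bounded below where they differ. Bounding the Kullback-Leibler divergence by the chi-square divergence gives

$$\mathrm{KL}(P_t,P_{t'})\le C\|V(t-t')\|^2.\tag{6.12}$$

We have $\|v_l\|\le Cc_1N^{-s}/m$. For each $i\ge1$, $v_l$ is within $Cc_1N^{-s}m^{-1}i^{-r}$ of the piecewise polynomials in $w$ of degree at most $r$ and mesh $1/i$. These form a space of dimension $Ci^p$. Therefore the singular values $\varsigma_i$ of $V:\mathbb R^m\to L_2$ satisfy

$$\sum_{l\ge i}\varsigma_l^2\le Cc_1^2N^{-2s}m^{-1}i^{-2r/p},\qquad\text{so}\qquad\varsigma_i\le Cc_1N^{-s}m^{-1/2}i^{-a}.$$

Since $|t|\le m^{1/2}$, all the points $Vt$ lie in an ellipsoid with semiaxes $Cc_1N^{-s}i^{-a}$.

An ellipsoid with semiaxes $i^{-a}$ can be covered by $\prod_{i\le I}3(I/i)^a\le(3e^a)^I$ balls of radius $2I^{-a}$. This follows from a volume bound in the first $I$ coordinates. Take $I$ to be a small fixed fraction of $m$. Then the points $Vt$ are covered by $2^{m/16}$ balls of radius $Cc_1N^{-s}m^{-a}$.

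By the Varshamov-Gilbert bound, $\{0,1\}^m$ contains at least $2^{m/8}$ vectors at mutual Hamming distance at least $m/8$ (Tsybakov 2009, Lemma 2.9). At least $2^{m/16}$ of them have images in a single ball. For any two of these, (6.12) and the choice of $N$ give

$$\|g_t-g_{t'}\|\ge c\,c_1N^{-s},\qquad n\,\mathrm{KL}(P_t,P_{t'})\le Cc_1^2nN^{-2s}m^{-2a}\le Cc_1^2m.$$

By Fano's inequality, every test among these distributions has maximal error probability at least

$$1-\frac{Cc_1^2m+\log2}{(m/16)\log2}.$$

This exceeds $1/2$ for small $c_1$ and large $n$. Applying it to the test that selects the $g_t$ nearest to $\tilde g$ proves (3.4). Q.E.D.

### 6.4 Proof of Theorem 5(b) and (c)

In each part, take $k$ as in Lemma 6.3. By Lemma 6.4 and (6.7), it suffices to show that, with probability approaching one, $\theta^*\in\Theta_n$ and (6.9) holds with $\delta=CM^{-s/d}$.

**Part (c).** Here $\Pi$ is the identity. The modified moment at $\theta^*$ has mean $O(|B|/H)$. So $P(\theta^*\in\Theta_n)\to1$, by the argument for (6.11). Subtracting the constraints for $\theta$ and $\theta^*$ gives $|A(\theta-\theta^*)|\le2\nu_n$. By (6.8), $|A(\theta^*-1_g)|\le C/H$. Now (6.6) gives (6.9).

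**Part (b).** *Feasibility of $\theta^*$.* Since $\Pi$ is self-adjoint,

$$E\mu_B(\Pi\theta^*)=\int_B\iint\big[(\theta^*-1_g)\,\Pi k+1_g\,(\Pi k-k)\big].$$

The second term integrates to zero on each cube of side $1/L$ that misses the graph of $g$. The other cubes have total volume at most $C/L$, and $|\Pi k-k|\le CL^{-r}$. Thus

$$|E\mu_B(\Pi\theta^*)|\le C|B|(H^{-1}+L^{-r-1})=o(|B|\nu_n).$$

The right side of (4.3) equals $|B|\nu_n$, and $\Pi\theta^*$ is bounded. So the argument for (6.11) gives $P(\theta^*\in\Theta_n)\to1$.

*Error in the operator.* Define $\hat A\chi=n^{-1}\sum_ib(W_i)(\Pi\chi)(Y_i,X_i)$. We show that, with probability approaching one,

$$|(\hat A-A)(\theta-1_g)|\le\sigma D(\theta,g)\quad\text{for every relaxed function }\theta.\tag{6.13}$$

Give each dyadic cube $Q$ of side $1/L$ the weight $a_Q=L^{-1}+\inf_Q|y-g(x)|$. Let $\phi_{Q\nu}$ be the orthonormal Legendre basis of the range of $\Pi$. For $\chi=\theta-1_g$, write $\Pi\chi=\Phi'z$, where

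$$\Phi=(a_Q^{-1/2}\phi_{Q\nu}),\qquad z=(a_Q^{1/2}\langle\chi,\phi_{Q\nu}\rangle).$$

Let $t_Q\le1$ be the average of $|\chi|$ on $Q$. Then $|z|^2\le C\sum_Qa_Q|Q|t_Q^2$.

A function $f$ with values in $[0,1]$ and integral $t$ satisfies $\int|y-y_0|f(y)\,dy\ge t^2/4$ for every $y_0$. Apply this on the vertical sections of $Q$ and use Jensen's inequality. The result is

$$\int_Q|y-g||\chi|\ge|Q|t_Q^2/(4L).$$

The same integral is also at least $|Q|t_Q\inf_Q|y-g|$. Adding these bounds over $Q$ gives $|z|\le CD(\theta,g)$.

Put $\Psi_i=b(W_i)\Phi(Y_i,X_i)'$. Because $g$ is Lipschitz, each vertical column of cubes contributes at most $CL\log L$ to $\sum_Qa_Q^{-1}$. Since $k$ is bounded, the operator norms satisfy

$$\|E\Psi_i\Psi_i'\|\le CL^{d+1}\log L,\qquad\|E\Psi_i'\Psi_i\|\le CML,\qquad\|\Psi_i\|^2\le CML^{d+2}.$$

The matrix Bernstein inequality (Tropp 2015, Theorem 6.1.1) bounds the expected norm of a sum $S$ of independent centered $d_1\times d_2$ matrices by

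$$\{2v\log(d_1+d_2)\}^{1/2}+\tfrac13\bar R\log(d_1+d_2).$$

Here $v=\max(\|ESS'\|,\|ES'S\|)$, and $\bar R$ bounds the norm of each summand. With $v_n=(L^{d+1}\log L+ML)/n$, it gives

$$E\Big\|n^{-1}\sum_i(\Psi_i-E\Psi_i)\Big\|\le C\big[(v_n\log n)^{1/2}+v_n\log n\big].\tag{6.14}$$

By (4.2), $n\sigma^2\ge M^{1+2s/d}$. By (4.4), $L^{d+1}\le M^{1+2s/d-\eta}$ for some $\eta>0$ and all large $n$. Since $s\ge1$, this implies $ML\le M^{1+2s/d-\eta/(d+1)}$. Finally, $M$ exceeds a positive power of $n$. So (6.14) is $o(\sigma)$, which proves (6.13).

*Conclusion.* Suppose that $\theta^*\in\Theta_n$ and (6.13) holds. For $\theta\in\Theta_n$, (4.3) gives $|\hat A(\theta-\theta^*)|\le2\nu_n$. Apply (6.13) to both $\theta$ and $\theta^*$, and use (6.8). This yields

$$|A(\theta-1_g)|\le\sigma D(\theta,g)+2\nu_n+C/H.$$

By (6.6), this is (6.9) with $\delta=CM^{-s/d}$. Q.E.D.
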